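\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\den}[1]{[\![#1]\!]}
\newcommand{\tp}[1]{\langle #1\rangle}
\newcommand{\pr}[1]{\mathsf{#1}}
\newcommand{\bool}{\mathit{bool}}
\newcommand{\Succ}{\mathit{Succ}}
\newcommand{\Cl}{\mathcal{C}}

\title{The Barbosa--Florido--Santos Costa Type System\\ with Semantic Subtyping Is 2-NEXPTIME-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barbosa, Florido and Santos Costa proposed a type system for logic programs in which the type of a predicate is the sum of the types of its clauses, and a predicate is typed afresh at each call. We ask how efficiently this system can be implemented. Following later work by the same authors, we give function symbols polymorphic types and let an undeclared constant be its own type. If types that denote the same set are identified, so that subtyping is inclusion, then type checking and typability are both 2-NEXPTIME-complete. The lower bound needs neither recursion nor type declarations, and the upper bound still holds when direct recursion is polymorphic. Under the same identification, a program of size $O(n)$ can need types of size $2^{2^n}$, and a predicate in it can need $2^{2^{2^n}}$ typings to subsume all its others. If types are compared syntactically, both problems are still NEXPTIME-hard.
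\end{abstract}

\section{Introduction}

Sum types allow the clauses of a predicate to have different types. Polymorphism allows the calls to a predicate to have different types. Barbosa, Florido and Santos Costa \cite{BFS19} combined the two in a type system designed for a three-valued semantics, whose third value, \emph{wrong}, represents a run-time type error. They regard the system as easy to turn into a type checker, they forbid polymorphic recursion in order to keep type inference possible, and they name an inference algorithm as the next goal.

This paper shows how far that programme can go. When types are compared by their denotations, complete algorithms exist for both checking and inference, even with polymorphic recursion. However, every such algorithm needs doubly exponential time, and checking a given typing is as hard as deciding whether there is one. Two examples explain where the difficulty comes from.

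\begin{example}
Let $G$ be a graph on the vertices $1,\dots,k$. Write a fact \texttt{apart(pair($i$,$j$))} whenever $i$ and $j$ are equal or non-adjacent, and add:
\begin{verbatim}
indep(X)  :- apart(pair(X,X)).
colour(X) :- indep(X) ; indep(X) ; indep(X).
\end{verbatim}
If \texttt{X} has type $S$, then \texttt{pair(X,X)} has type $S\times S$. The possible types of \texttt{indep} are therefore the independent sets of $G$. Each call may use a different one, provided that normalization passes its auxiliary variables as extra arguments (Section~\ref{sec:cert}). Hence \texttt{colour} can be called at type $1+\dots+k$ exactly when $G$ is 3-colourable, although it succeeds on every vertex.
\end{example}

\begin{example}
If \texttt{X0} has type $0+1$, then the goals
\begin{verbatim}
X1 = pair(X0,X0), X2 = pair(X1,X1), ...
\end{verbatim}
give the $n$-th variable a type with $2^{2^n}$ elements, namely all binary numerals with $2^n$ digits. Repeated disjuncts give a second kind of growth. After $n$ definitions of the form \texttt{q(X) :- p(X) ; p(X)}, the type of the last predicate is a sum of $2^n$ independently chosen types of the first.
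\end{example}

We use the first example on the doubly exponential set produced by the second. The obstacle is that relations such as equality and successor on this set are not sums of exponentially many products. Their complements are, and a colouring problem only needs the complement of its edge relation.

Our results assume that the types of function symbols may be instantiated and that an undeclared constant is its own type. They also depend on when two types count as equal, which \cite{BFS19} leaves implicit. We prove the following.
\begin{enumerate}
\item If subtyping is sound for inclusion, and is complete for the types built from constants, function symbols and sums, then type checking and typability are 2-NEXPTIME-hard, without recursion or declarations (Theorem~\ref{thm:hard}).
\item Under the same assumption, derivations can need types of doubly exponential size, and a set of typings that subsumes all others can need triply exponentially many members (Theorem~\ref{thm:size}).
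\item If types are compared syntactically, or modulo the usual laws for sums and recursive types, both problems are NEXPTIME-hard (Theorem~\ref{thm:syn}).
\item If types are compared by their denotations, both problems are 2-NEXPTIME-complete, with declarations and with either monomorphic or polymorphic direct recursion (Theorem~\ref{thm:main}).
\end{enumerate}

We know of no earlier complexity bound for this type system. Its authors later gave a terminating inference algorithm for the smaller language of tuple-distributive types \cite{BFS21}, and studied typed resolution and unification \cite{BFS22,BFS24}. Our results concern the unrestricted sums of \cite{BFS19}.

The classical results for related systems are at least one exponential lower. Typability in ML is EXPTIME-complete \cite{Mai90,KTU94}. So are membership in regular approximations of success sets \cite{FSVY91} and checking of directional types given by general regular sets \cite{Cha00}. Satisfiability of set constraints is NEXPTIME-complete \cite{BGW93,AKVW93}, as is query answering for non-recursive logic programs \cite{DV97,DEGV01}. Our hard programs are non-recursive, so typing them is provably harder than answering queries to them. Polymorphic recursion makes inference undecidable for ML \cite{Hen93,KTU93}, and this is why \cite{BFS19} excludes it. Theorem~\ref{thm:main} shows that the undecidability does not carry over when subtyping is inclusion.

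Several tools come from earlier work. Defining subtyping as inclusion is known as semantic subtyping \cite{FCB08}. Our upper bound applies the finite-model argument for set constraints \cite{BGW93,AKVW93} to an unfolded program. The tiling problem is from \cite{BGG97}, and Theorem~\ref{thm:syn} adapts the tiling program of Dantsin and Voronkov \cite{DV97}. That inequality has a small cover by products, while equality has none, is a basic fact of communication complexity \cite{KN97}. The main new step is to make a short program force its own type derivation to build such covers and to solve a tiling problem with them.

\section{Programs and Types}

A \emph{tree} is a finite ground term over an infinite supply of constants and function symbols. Programs are in the normal form of \cite{BFS19}. Each predicate has one clause $p(\bar X)\mathrel{:\!-}B_1;\dots;B_r$, where $\bar X$ is a list of distinct variables. Each disjunct $B_j$ is a sequence of unifications and of calls whose arguments are variables. Different disjuncts share only head variables. We call a program \emph{simple} if it has no recursion and no declarations, all its variables are head variables, and its terms use only integers and one binary function symbol.

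Types are given by
\[
\tau ::= \alpha \mid c \mid b \mid f(\tau,\dots,\tau)\mid \tau+\tau \mid \mu\alpha.\tau ,
\]
where $c$ is a constant, $b$ is a base type, and $\alpha$ occurs free in the body of $\mu\alpha.\tau$. The base types are a fixed finite family of disjoint infinite sets of constants, with membership decidable in polynomial time.

Each type denotes a set $\den\tau$ of trees, as in \cite{BFS19} with the Herbrand interpretation. A constant denotes its singleton, $+$ is union, $\mu$ is the least fixed point, and a free type variable denotes the set of all trees. Function symbols act on sets by
\[
f(S_1,\dots,S_r)=\{f(v_1,\dots,v_r)\mid v_i\in S_i\}.
\]

\begin{definition}[Plain Types]
A type is \emph{plain} if it is built from constants, function symbols and $+$ alone.
\end{definition}

The plain types denote exactly the finite non-empty sets of trees.

To obtain size bounds that do not depend on notation, we use \emph{grammars}. Their productions are $N\to f(N_1,\dots,N_r)$ with $r\ge0$, $N\to b$ and $N\to\alpha$. The last two generate any member of $b$ and any tree, respectively. A type with $m$ symbols has a grammar with at most $m$ nonterminals (see Step 2 in the proof of Theorem~\ref{thm:main}). The \emph{size} of a program or of a problem instance is its number of symbols.

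\section{Type System}

A context $\Gamma$ assigns types to finitely many variables. Figure~\ref{fig:rules} gives the rules of \cite{BFS19}, with constants treated as function symbols of arity zero. The notation $\Gamma,\bar X:\bar\tau$ requires that no variable of $\bar X$ occurs in $\Gamma$.

\begin{figure}[ht]
\[
\text{VAR}\ \ \Gamma,X:\tau\vdash X:\tau
\qquad\quad
\text{CPL}^{(a)}\ \frac{\Gamma\vdash t_i:\tau_i\quad(1\le i\le r)}{\Gamma\vdash f(t_1,\dots,t_r):\tau}
\]
\[
\text{UNF}\ \frac{\Gamma\vdash t_1:\tau\qquad\Gamma\vdash t_2:\tau}{\Gamma\vdash t_1=t_2:\bool}
\qquad\quad
\text{CON}\ \frac{\Gamma\vdash g_i:\bool\quad(1\le i\le r)}{\Gamma\vdash g_1,\dots,g_r:\bool}
\]
\[
\text{CLL}^{(b)}\ \frac{\Gamma,\bar Y:\bar\tau'\vdash (p(\bar Y)\mathrel{:\!-}B_1;\dots;B_r):\bool\qquad\bar\tau\le\bar\tau'}{\Gamma,\bar X:\bar\tau\vdash p(\bar X):\bool}
\]
\[
\text{CLS}^{(c)}\ \frac{\Gamma,\bar X:\bar\tau_j\vdash B_j:\bool\quad(1\le j\le r)}{\Gamma,\bar X:\bar\tau_1+\dots+\bar\tau_r\vdash(p(\bar X)\mathrel{:\!-}B_1;\dots;B_r):\bool}
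\]
\[
\text{RCLS}^{(d)}\ \frac{\Gamma,\bar X:\bar\tau_j,\bar Y_{j1}:\bar\tau_j,\dots,\bar Y_{jk_j}:\bar\tau_j\vdash B'_j:\bool\quad(1\le j\le r)}{\Gamma,\bar X:\bar\tau_1+\dots+\bar\tau_r\vdash(p(\bar X)\mathrel{:\!-}B_1;\dots;B_r):\bool}
\]
{\small (a) $\tau_1\times\dots\times\tau_r\to\tau$ is an instance of $\mathit{type}(f)$. (b) The premise types the clause of $p$ in the program. (c) For non-recursive $p$. (d) For recursive $p$, where $B_j$ consists of the non-recursive goals $B'_j$ and the calls $p(\bar Y_{j1}),\dots,p(\bar Y_{jk_j})$, with $k_j\ge0$. Sums and $\le$ act argument by argument.}
\caption{The typing rules}
\label{fig:rules}
\end{figure}

Two points need to be made explicit. The first concerns the function $\mathit{type}$. We allow CPL to instantiate its type variables. The printed rule does not say this, but otherwise the declaration of polymorphic lists in \cite{BFS19} could not type the term $[1]$. Declarations are optional, and an undeclared symbol has type $\alpha_1\times\dots\times\alpha_r\to f(\alpha_1,\dots,\alpha_r)$. In particular, an undeclared constant $c$ has type $c$. Instantiation and this default for function symbols appear in \cite{BFS24}, and typing constants by themselves is an option in \cite{BFS21}. These conventions hold throughout the paper.

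The second point is the comparison of types. On argument types, the relation $\le$ of \cite{BFS19} is generated by reflexivity, by $\phi(\tau)\le\tau$ for substitutions $\phi$, and by the two \emph{union rules}: if $\tau\le\tau'$, then $\tau\le\tau'+\sigma$ and $\tau\le\sigma+\tau'$. Equality of types is not defined there. Some identification is intended, since the stated type of \texttt{append} needs $\mathit{list}(\alpha)+\mathit{list}(\alpha)$ to equal $\mathit{list}(\alpha)$. We make the choice a parameter.

\begin{definition}[Readings]
A \emph{reading} consists of an equivalence relation $\approx$ on types and a reflexive relation $\le$ closed under the union rules, such that
\[
\tau\approx\tau'\implies\den\tau=\den{\tau'}
\qquad\text{and}\qquad
\tau\le\tau'\implies\den\tau\subseteq\den{\tau'}.
\]
In a derivation, any type of a judgement may be replaced by an equivalent one. A reading
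\begin{itemize}
\item is \emph{complete on plain types} if $\den\tau\subseteq\den{\tau'}$ implies $\tau\le\tau'$ for plain $\tau,\tau'$;
\item \emph{preserves plain types} if $\tau$ is plain whenever $\tau'$ is plain and $\tau\approx\tau'$ or $\tau\le\tau'$.
\end{itemize}
In the \emph{semantic reading}, $\approx$ is equality of denotations and $\le$ is inclusion.
\end{definition}

\begin{example}\label{ex:readings}
Take the subtyping rules of \cite{BFS19} modulo a congruence $\approx$.
\begin{itemize}
\item If $\approx$ is equality of denotations, we get the semantic reading. Indeed, $\den\tau\subseteq\den{\tau'}$ gives $\tau\le\tau+\tau'\approx\tau'$.
\item Let $\approx$ be generated by any subset, possibly empty, of the following laws: associativity, commutativity and idempotence of $+$, distributivity of function symbols over $+$, unfolding of $\mu$, and renaming of bound variables. In each law, one side is plain exactly when the other is. By induction on the subtyping rules, the reading preserves plain types.
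\item If the first four of these laws hold, every plain type is equivalent to the sum of its members. The reading is then complete on plain types.
\end{itemize}
\end{example}

\begin{definition}[Decision Problems]
The input is a program, its declarations and one of its clauses $\Cl$. A \emph{typing} of $\Cl$ is a context $\Gamma$ such that $\Gamma\vdash\Cl:\bool$ has a finite derivation. \emph{Typability} asks whether $\Cl$ has a typing. \emph{Type checking} is also given $\Gamma$, and asks whether it is a typing.
\end{definition}

\section{Lower Bounds}

\subsection{Rule Systems and Certificates}\label{sec:cert}

We first replace type derivations by a simpler notion. Write $\tp{s,t}$ for the binary function symbol. Longer tuples are nested to the right, and $p\tp{\dots}$ abbreviates $p(\tp{\dots})$.

A \emph{rule system} is a finite non-recursive list of Horn rules $p(t)\leftarrow q_1(s_1),\dots,q_r(s_r)$. Its predicates are unary and its terms are built from variables, integers and pairs. A rule may be listed twice. We write several rules with the same head as one, separating their bodies by $\mid$. The success set $\Succ(p)$ is the set of trees on which $p$ holds in the least Herbrand model.

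If $\theta$ assigns sets of trees to variables, then $t\theta$ is the set obtained by evaluating $t$ on these sets. Occurrences of a variable are independent, so $\tp{Y,Y}\theta$ contains all pairs of members of $\theta(Y)$.

\begin{definition}[Certificates]
A \emph{certificate} for $p$ chooses, for every rule $p(t)\leftarrow q_1(s_1),\dots,q_r(s_r)$ in the list,
\begin{itemize}
\item an assignment $\theta$ of sets of trees to the variables of the rule, and
\item for each $l$, a certificate for $q_l$ whose value includes $s_l\theta$.
\end{itemize}
Its \emph{value} is the union of the sets $t\theta$ over the rules for $p$. It is \emph{uniform} if every set assigned in it, at any depth, is finite and non-empty and consists of trees that differ only in the integers at their leaves.
\end{definition}

We translate a rule system into a simple program. Choose $K\ge1$ so that every rule has at most $K$ body atoms and variables in total. A predicate $p$ with $e$ rules becomes the clause
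\[
\Cl_p:\qquad p(X,Z_1,\dots,Z_K)\mathrel{:\!-}B_1;\dots;B_e;\,X=0 .
\]
If the $j$-th rule is $p(t)\leftarrow q_1(s_1),\dots,q_r(s_r)$, we rename its variables into $Z_{r+1},\dots,Z_K$ and let $B_j$ be
\[
X=\tp{t,0},\ Z_1=\tp{s_1,0},\dots,Z_r=\tp{s_r,0},\ q_1(Z_1,\bar R_1),\dots,q_r(Z_r,\bar R_r).
\]
Here $\bar R_l$ lists the $K$ head variables other than $Z_l$. The last disjunct places no condition on the $Z_i$, so these arguments accept any type. Since they are head variables, their types are chosen afresh at every call.

Each of our rule systems has a predicate $\pr{main}$ whose only rule is $\pr{main}(0)\leftarrow\pr{go}(0)$. Let $\Gamma_0$ give the type $\tp{0,0}+0$ to $X$ and $Z_1$, and the type $0+0$ to the other $Z_i$.

\begin{lemma}[Translation]\label{lem:trans}
Fix a reading.
\begin{enumerate}
\item[(a)] A derivation of $\Gamma\vdash\Cl_p:\bool$ yields a certificate for $p$ whose value $S$ satisfies $\den{\Gamma(X)}=\tp{S,0}\cup\{0\}$. Every assigned set is the denotation of a type in the derivation. If the reading preserves plain types and every variable of every rule occurs in its body, then all assigned sets are non-empty.
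\item[(b)] Let $p$ have a uniform certificate with value $S$. Suppose that the reading is complete on plain types, or that all assigned sets are singletons. Then $\Cl_p$ has a typing $\Gamma$ with $\den{\Gamma(X)}=\tp{S,0}\cup\{0\}$. For $p=\pr{main}$ we may take $\Gamma=\Gamma_0$.
\end{enumerate}
\end{lemma}

A term is \emph{linear} if no variable occurs twice in it.

\begin{lemma}[Linear Heads]\label{lem:lin}
Suppose that all rules used in a certificate for $p$ have linear heads, and that every variable occurring only in the body of its rule is assigned a non-empty set. Then the value of the certificate is contained in $\Succ(p)$.
\end{lemma}

All proofs are in the appendix.

\subsection{Tilings and Tests}

A \emph{domino system} has tiles $D=\{1,\dots,k\}$, with $k\ge2$, and relations $H,V\subseteq D^2$. A \emph{tiling} of side $M$ is a map $T:\mathbb Z_M^2\to D$ such that $(T(x,y),T(x+1,y))\in H$ and $(T(x,y),T(x,y+1))\in V$ for all $x,y$. It is \emph{proper} if tile $1$ occurs at the \emph{corner} $(M-1,M-1)$ and nowhere else. The next lemma is a small variation on \cite[Theorem 6.1.2]{BGG97}.

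\begin{lemma}[Tiling]\label{lem:tile}
Let $L$ be a language in 2-NEXPTIME. There is a polynomial-time map from words to domino systems and unary numbers $n\ge1$ such that, for $M=2^{2^n}$:
\begin{itemize}
\item if the word is in $L$, there is a proper tiling of side $M$;
\item otherwise no tiling of side $M$ uses tile $1$.
\end{itemize}
The same holds for NEXPTIME with $M=2^n$.
\end{lemma}

Fix a domino system and $n\ge1$, and let $M=2^{2^n}$. Put $U_0=\{0,1\}$ and $U_{i+1}=\tp{U_i,U_i}$. We read a member of $U_i$ as a numeral with $2^i$ binary digits, most significant first. Thus $U_{n+1}$ is the set of \emph{cells} of the torus, and $W=\tp{U_{n+1},D}$ is the set of \emph{placements} of a tile on a cell.

The following rules, for $0\le i\le n$, test whether a numeral is maximal, whether it is not maximal, whether two numerals differ, and whether the second of two numerals is not the cyclic successor of the first.
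\[
\pr{max}_0(1)\qquad\pr{low}_0(0)\qquad\pr{ne}_0\tp{0,1}\qquad\pr{ne}_0\tp{1,0}\qquad\pr{ns}_0\tp{0,0}\qquad\pr{ns}_0\tp{1,1}
\]
\begin{align*}
\pr{max}_{i+1}\tp{A,B}&\leftarrow\pr{max}_i(A),\pr{max}_i(B)\\
\pr{low}_{i+1}\tp{A,B}&\leftarrow\pr{low}_i(A)\ \mid\ \pr{low}_i(B)\\
\pr{ne}_{i+1}\tp{\tp{A,B},\tp{A',B'}}&\leftarrow\pr{ne}_i\tp{A,A'}\ \mid\ \pr{ne}_i\tp{B,B'}\\
\pr{ns}_{i+1}\tp{\tp{A,B},\tp{A',B'}}&\leftarrow\pr{ns}_i\tp{B,B'}\ \mid\ \pr{low}_i(B),\pr{ne}_i\tp{A,A'}\ \mid\ \pr{max}_i(B),\pr{ns}_i\tp{A,A'}
\end{align*}
Four further tests apply to placements:
\begin{align*}
&\pr{hor}\tp{\tp{C,d},\tp{C',d'}} &&((d,d')\in H)\\
&\pr{hor}\tp{\tp{\tp{A,B},E},\tp{\tp{A',B'},E'}}\leftarrow\pr{ns}_n\tp{A,A'}\ \mid\ \pr{ne}_n\tp{B,B'}\\
&\pr{ver}\tp{\tp{C,d},\tp{C',d'}} &&((d,d')\in V)\\
&\pr{ver}\tp{\tp{\tp{A,B},E},\tp{\tp{A',B'},E'}}\leftarrow\pr{ne}_n\tp{A,A'}\ \mid\ \pr{ns}_n\tp{B,B'}\\
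&\pr{cor}\tp{C,1}\leftarrow\pr{max}_{n+1}(C)\\
&\pr{cor}\tp{C,d}\leftarrow\pr{low}_{n+1}(C) &&(2\le d\le k)\\
&\pr{gap}(u)\leftarrow\pr{ne}_{n+1}\tp{C_1,C_j} &&(2\le j\le k)\\
&\pr{gap}(u[d/E_j]) &&(j,d\in D,\ d\ne j)
\end{align*}
Here $u=\tp{\tp{C_1,E_1},\dots,\tp{C_k,E_k}}$.

Each test has a \emph{range} of intended arguments. It is $U_i$ for $\pr{max}_i$ and $\pr{low}_i$, and $\tp{U_i,U_i}$ for $\pr{ne}_i$ and $\pr{ns}_i$. It is $\tp{W,W}$ for $\pr{hor}$ and $\pr{ver}$, $W$ for $\pr{cor}$, and the set of $k$-tuples of placements for $\pr{gap}$. Let $S(p)$ be the part of $\Succ(p)$ that lies in the range of $p$.

In general, the value of one certificate for a test $p$ covers only part of $S(p)$. To cover all of it, we repeat disjuncts. For $p\in\{\pr{hor},\pr{ver},\pr{cor},\pr{gap}\}$, put $p^0=p$ and add
\[
p^{j+1}(Y)\leftarrow p^j(Y)\ \mid\ p^j(Y)\qquad(0\le j<\ell),
\]
where $\ell=2n+2+2\lceil\log_2k\rceil$. Write $p^*$ for $p^\ell$.

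\begin{lemma}[Tests]\label{lem:test}
Within their ranges, the four tests on placements fail exactly on the following trees:
\begin{itemize}
\item $\pr{hor}$ on $\tp{\tp{\tp{x,y},d},\tp{\tp{x+1,y},d'}}$ with $(d,d')\notin H$;
\item $\pr{ver}$ on $\tp{\tp{\tp{x,y},d},\tp{\tp{x,y+1},d'}}$ with $(d,d')\notin V$;
\item $\pr{cor}$ on $\tp{c,d}$ where exactly one of ``$c$ is the corner'' and ``$d=1$'' holds;
\item $\pr{gap}$ on $\tp{\tp{c,1},\dots,\tp{c,k}}$ for a cell $c$.
\end{itemize}
For each of these tests $p$, every certificate for $p^*$ has its value inside $\Succ(p)$, and some uniform certificate for $p^*$ has value $S(p)$.
\end{lemma}

\subsection{The Reduction}

The remaining rules force a type that contains all placements, and then split it into those that are used and those that are not.
\begin{align*}
\pr{main}(0)&\leftarrow\pr{go}(0)\\
\pr{go}(0)&\leftarrow\pr{seed}\tp{\tp{0,1},\tp{1,\dots,k}}\\
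\pr{seed}\tp{\tp{C,C},\tp{E,\dots,E}}&\leftarrow\pr{all}_0\tp{C,E}&&(k\text{ copies of }E)\\
\pr{all}_i\tp{C,E}&\leftarrow\pr{all}_{i+1}\tp{\tp{C,C},E}&&(0\le i\le n)\\
\pr{all}_{n+1}(Y)&\leftarrow\pr{in}(Y)\ \mid\ \pr{out}(Y)\\
\pr{in}(Y)&\leftarrow\pr{hor}^*\tp{Y,Y},\ \pr{ver}^*\tp{Y,Y},\ \pr{cor}^*(Y)\\
\pr{out}(Y)&\leftarrow\pr{gap}^*\tp{Y,\dots,Y}&&(k\text{ copies of }Y)
\end{align*}
For a map $T$ from cells to tiles, let $I_T=\{\tp{c,T(c)}\mid c\in U_{n+1}\}$ and $O_T=W\setminus I_T$.

\begin{lemma}[Splitting]\label{lem:split}
\leavevmode
\begin{enumerate}
\item[(a)] No value of a certificate for $\pr{out}$ contains all $k$ placements on one cell. Every set $O_T$ is the value of a uniform certificate for $\pr{out}$.
\item[(b)] In a certificate for $\pr{main}$, let $I$ be the set assigned to $Y$ in the first rule for $\pr{all}_{n+1}$. Then $I$ contains a placement on every cell, and every $T$ with $I_T\subseteq I$ is a proper tiling.
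\item[(c)] If there is a proper tiling, then $\pr{main}$ has a uniform certificate.
\end{enumerate}
\end{lemma}

\begin{theorem}[Doubly Exponential Hardness]\label{thm:hard}
In every reading that is complete on plain types, type checking and typability are 2-NEXPTIME-hard, even for simple programs. In particular, there is an $\varepsilon>0$ such that neither problem can be solved in nondeterministic time $2^{2^{m^\varepsilon}}$ on inputs of size $m$.
\end{theorem}

Thus, in such a reading, a sound inference algorithm that runs in exponential time must fail on infinitely many typable programs. This needs no complexity-theoretic assumption.

One might suspect that the hardness comes from unsafe uses of sums. Rule UNF types $X=Y$ when both variables have type $\mathit{int}+\mathit{atom}$, although unifying an integer with an atom is \emph{wrong}. The soundness proof in \cite{BFS19} assumes at this point that the common type lies in a single domain. Theorem~\ref{thm:hard} remains true if UNF is restricted accordingly. Here we use the domains of \cite{BFS22}, where the integers form one domain and the domain of a compound tree is determined by its root and the domains of its children. The derivations that we build from uniform certificates obey the restriction, and a restriction cannot make an untypable program typable.

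\subsection{The Size and Number of Typings}

Applying the construction to one fixed domino system gives explicit examples.

\begin{theorem}[Large Typings]\label{thm:size}
There are simple programs $P_n$ of size $O(n)$ such that the following hold in every reading that is complete on plain types.
\begin{enumerate}
\item[(a)] The clause $\Cl_{\pr{main}}$ is typable, but every derivation for it contains a type whose denotation has no grammar with fewer than $2^{2^n}$ nonterminals.
\item[(b)] Let $\mathcal G$ be a set of typings of $\Cl_{\pr{out}}$. Suppose that for every typing $\Gamma$ of this clause there is a $\Gamma'\in\mathcal G$ with $\den{\Gamma(X)}\subseteq\den{\Gamma'(X)}$. Then $|\mathcal G|\ge2^{2^{2^n}}$.
\end{enumerate}
\end{theorem}

Instances and subtypes of a type denote subsets of it. Part (b) therefore rules out principal typings, and also rules out replacing them by short lists of typings.

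\subsection{Syntactic Readings}

The reduction above uses distributivity. Without it, we obtain a lower bound that is one exponential smaller.

\begin{theorem}[Hardness of Syntactic Readings]\label{thm:syn}
In every reading that preserves plain types, type checking and typability are NEXPTIME-hard, even for simple programs.
\end{theorem}

By Example~\ref{ex:readings}, this covers the subtyping rules of \cite{BFS19} with types compared literally, or modulo any subset of the laws listed there.

\section{A Matching Upper Bound}

To allow polymorphic recursion, we define a rule PREC that may replace RCLS. It has the same conclusion. Writing $\Gamma_j$ for $\Gamma,\bar X:\bar\tau_j$, its premises are
\[
\Gamma_j\vdash B'_j:\bool
\qquad\text{and}\qquad
\Gamma_j(\bar Y_{jl})\le\bar\tau_1+\dots+\bar\tau_r
\qquad\text{for all }j,l.
\]
In the semantic reading, a recursive call may then use any instance or subtype of the type of the predicate. Like RCLS, this rule handles direct recursion only. A type is \emph{closed} if it has no free type variables.

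\begin{theorem}[Exact Complexity]\label{thm:main}
In the semantic reading, type checking and typability are 2-NEXPTIME-complete. This holds with arbitrary declarations, and with either RCLS or PREC. If an instance of size $m$ has a derivation, then it has one in which every type has a grammar with $2^{2^{O(m)}}$ nonterminals. For typability, the same holds in every reading that agrees with the semantic reading on closed types.
\end{theorem}

The size bound matches Theorem~\ref{thm:size}(a). The last sentence shows that the result on typability does not depend on the convention that a free type variable denotes all trees.

\section{Conclusion}

With polymorphic function symbols and types compared by their denotations, the type system of \cite{BFS19} is decidable and complete for 2-NEXPTIME. The cost comes from combining sums, products and a fresh typing at every call. It is already incurred by programs without recursion, and restricting recursion to be monomorphic does not reduce it.

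Any version of the system with a better worst case must give up one of these features, or accept a subtyping relation that is incomplete even on plain types. For the syntactic readings without distributivity we have proved NEXPTIME-hardness only, and we leave their exact complexity open.

\section*{APPENDIX}

\begin{proof}[Proof of Lemma~\ref{lem:trans} (Translation)]
Both parts are by induction on the order in which predicates call one another.

(a) Apart from replacements by equivalent types, which preserve denotations, the derivation ends with CLS. Consider the premise for a rule $p(t)\leftarrow q_1(s_1),\dots,q_r(s_r)$. Let $\theta$ map each variable to the denotation of its type in that premise. By VAR and CPL, every type derived for a term $s$ denotes $s\theta$. Hence UNF gives
\[
\theta(X)=\tp{t\theta,0}\qquad\text{and}\qquad\theta(Z_l)=\tp{s_l\theta,0}.
\]
The call to $q_l$ is typed by CLL. By induction, its premise yields a certificate for $q_l$ with value $S_l$, and $\tp{s_l\theta,0}\subseteq\tp{S_l,0}\cup\{0\}$. Thus $s_l\theta\subseteq S_l$, and we have a certificate for $p$. In the last disjunct the type of $X$ denotes $\{0\}$. The sum of the types of $X$ therefore denotes $\tp{S,0}\cup\{0\}$.

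Now assume the two additional hypotheses. We show in the same induction that $\Gamma(X)$ and the types of all rule variables are plain. By induction on terms, a type derived for a term is plain exactly when all variables of the term have plain types. The type of $Z_l$ is below the type of the first argument of $q_l$, so it is plain. By UNF, all variables of $s_l$ have plain types. This covers every variable of the rule, so the type of $X$ is plain in each disjunct, and so is their sum. Plain types denote non-empty sets.

(b) Write each assigned set as the sum of its members. Then $s\theta$ can also be read as a plain type, with the same denotation. Let $t_j$ and $\theta_j$ be the head argument and the assignment of the $j$-th rule for $p$. We prove the following for all types $\sigma_1,\dots,\sigma_K$. The clause $\Cl_p$ has a typing on exactly the variables $X,Z_1,\dots,Z_K$, in which $X$ has type
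\[
\tp{t_1\theta_1,0}+\dots+\tp{t_e\theta_e,0}+0
\]
and $\sigma_i$ is the last summand of the type of $Z_i$.

In the last disjunct, give $X$ the type $0$ and $Z_i$ the type $\sigma_i$. In $B_j$, type the rule variables by $\theta_j$, give $X$ the type $\tp{t_j\theta_j,0}$, give $Z_l$ the type $\tp{s_l\theta_j,0}$ for $l\le r$, and give all remaining variables the type $0$. The two sides of every unification then have identical types.

Each call $q_l(Z_l,\bar R_l)$ uses all variables, so the context $\Gamma$ in CLL is empty. Apply the induction hypothesis to the chosen certificate for $q_l$, taking the types of $\bar R_l$ as the $\sigma_i$. The union rules give the required inequalities for $\bar R_l$. For $Z_l$, both types are plain and their denotations are included in one another in the required direction. The inequality follows if the reading is complete on plain types. If instead all assigned sets are singletons, the type of $Z_l$ is literally a summand of the other type, and the union rules suffice.

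Rules CON and CLS complete the derivation. For $\pr{main}$, choosing all $\sigma_i=0$ gives $\Gamma_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lin} (Linear Heads)]
We use induction on the certificate. Let $v\in t\theta$ for a rule $p(t)\leftarrow q_1(s_1),\dots,q_r(s_r)$. Since $t$ is linear, $v=t\eta$ for a ground substitution $\eta$ with $\eta(Y)\in\theta(Y)$ for every variable $Y$ of $t$. The sets of the other variables are non-empty, so $\eta$ extends to them with the same property. Then $s_l\eta\in s_l\theta\subseteq\Succ(q_l)$ for all $l$, and hence $v\in\Succ(p)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tile} (Tiling)]
Take a nondeterministic one-tape machine for $L$ in the normal form of \cite[Section 6.1]{BGG97}. This is no restriction for either class. Theorem 6.1.2 of \cite{BGG97} gives a domino system and a linear-time map from inputs to words $w_0\cdots w_{r-1}$ of tiles with the following properties. If the machine accepts within time and space $t$, then for every $M\ge t+2$ there is a tiling of side $M$ with $T(j,0)=w_j$ for $j<r$. If it does not accept, there is no such tiling of any side.

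We may assume $r\ge1$. Choose $n$, polynomial in the input length, so that $M$ is at least $r$ and at least the time and space bound plus $2$. Add fresh copies $w'_0,\dots,w'_{r-1}$ of the initial tiles. A pair of tiles is allowed if the pair of their originals is allowed, subject to one extra condition: for $j<r-1$, the right neighbour of $w'_j$ must be $w'_{j+1}$. Number the tiles so that $w'_0$ is tile $1$.

If the input is accepted, replace the initial tiles by their copies and shift the tiling so that $w'_0$ is at the corner. The result is proper. Conversely, a tiling that uses $w'_0$ contains $w'_0\cdots w'_{r-1}$ in one row. Shifting it and replacing copies by originals shows that the input is accepted.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test} (Tests)]
The stated meanings of $\pr{max}_i$, $\pr{low}_i$, $\pr{ne}_i$ and $\pr{ns}_i$ on their ranges follow by induction on $i$. For $\pr{ns}$, note that $\tp{a',b'}$ is the cyclic successor of $\tp{a,b}$ exactly when three conditions hold: $b'$ is the cyclic successor of $b$; if $b$ is not maximal then $a'=a$; and if $b$ is maximal then $a'$ is the cyclic successor of $a$. The three rules express the failure of these three conditions. The descriptions of $\pr{hor}$, $\pr{ver}$, $\pr{cor}$ and $\pr{gap}$ can now be read from their rules.

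All rules used by $p^*$ have linear heads that contain all their variables, and $\Succ(p^*)=\Succ(p)$. Lemma~\ref{lem:lin} gives the claim about arbitrary certificates.

It remains to build the uniform certificates. A \emph{cube} is a set obtained by repeated pairing from finite non-empty sets of integers. All ranges are cubes. For every test $p$, including those on numerals, define
\[
\nu(p)=\sum_{p(t)\leftarrow q_1(s_1),\dots,q_r(s_r)}\ \prod_{l=1}^r\nu(q_l).
\]
We claim that $S(p)$ is the union of at least one and at most $\nu(p)$ cubes, each contained in the value of a uniform certificate for $p$.

Consider a rule for $p$. Each variable has an evident range, either some $U_i$ or $D$. Evaluating the head on these ranges gives the trees in the range of $p$ that match the head. Evaluating $s_l$ gives the range of $q_l$.

Choose for each $l$ one of the cubes $Q_l$ that the induction hypothesis supplies for $q_l$. The body contains no constants, and no variable occurs twice in it. We can therefore assign cubes to its variables so that $s_l\theta=Q_l$ for all $l$. Assign to each remaining variable its whole range. Then $t\theta$ is a cube. Since $t$ is linear, this cube consists exactly of the trees in the range of $p$ that match the head and give body arguments in $Q_1,\dots,Q_r$.

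As the rule and the $Q_l$ vary, we get at most $\nu(p)$ cubes, whose union is $S(p)$. Every rule admits at least one such choice. A choice for one rule thus extends to a uniform certificate for $p$, by making arbitrary choices of the same kind for the other rules. This proves the claim.

We have $\nu(\pr{max}_i)=1$, $\nu(\pr{low}_i)=2^i$ and $\nu(\pr{ne}_i)=2^{i+1}$. Also $\nu(\pr{ns}_0)=2$ and $\nu(\pr{ns}_{i+1})=2\nu(\pr{ns}_i)+2\cdot4^i$, so $\nu(\pr{ns}_i)\le2\cdot4^i$. Consequently
\begin{align*}
\nu(\pr{hor}),\ \nu(\pr{ver})&\le k^2+2\cdot4^n+2^{n+1},\\
\nu(\pr{cor})&=1+(k-1)2^{n+1},\\
\nu(\pr{gap})&=k(k-1)+(k-1)2^{n+2}.
\end{align*}
Each of these numbers is at most $4k^24^n\le2^\ell$.

Finally, we show by induction on $j$ that the union of any non-empty family of at most $2^j$ of the cubes for $p$ is contained in the value of a uniform certificate for $p^j$, with equality if $j\ge1$. The case $j=0$ is the claim above. For the step, write the family as a union of two non-empty families, possibly overlapping, with at most $2^{j-1}$ members each. Assign their unions to $Y$ in the two rules for $p^j$. These sets lie in the range of $p$, so the certificate is uniform. Taking $j=\ell$ gives the value $S(p)$.
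\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split} (Splitting)]
(a) If $O$ is the value of a certificate for $\pr{out}$, then $\tp{O,\dots,O}\subseteq\Succ(\pr{gap})$ by Lemma~\ref{lem:test}. So $O$ cannot contain all of $\tp{c,1},\dots,\tp{c,k}$. Conversely, $O_T$ omits one placement on each cell, and it is non-empty because $k\ge2$. Hence $\tp{O_T,\dots,O_T}\subseteq S(\pr{gap})$, and Lemma~\ref{lem:test} supplies the certificate.

(b) The certificate contains a chain of certificates for $\pr{go},\pr{seed},\pr{all}_0,\dots,\pr{all}_{n+1}$. The value for $\pr{seed}$ contains $\tp{\tp{0,1},\tp{1,\dots,k}}$. In its rule, the sets assigned to $C$ and $E$ therefore include $U_0$ and $D$. So the value for $\pr{all}_0$ includes $\tp{U_0,D}$.

If $i\le n$ and the value for $\pr{all}_i$ includes $\tp{U_i,D}$, then the sets assigned in its rule include $U_i$ and $D$. The next value then includes $\tp{U_{i+1},D}$. It follows that $W\subseteq I\cup O$, where $O$ is the set assigned in the second rule for $\pr{all}_{n+1}$. By (a), $O$ omits a placement on every cell, and this placement is in $I$.

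The set $I$ is contained in the value of a certificate for $\pr{in}$. Lemma~\ref{lem:test} gives
\[
\tp{I,I}\subseteq\Succ(\pr{hor})\cap\Succ(\pr{ver})\qquad\text{and}\qquad I\subseteq\Succ(\pr{cor}).
\]
If $I_T\subseteq I$, these inclusions say that $T$ respects $H$ and $V$ and has tile $1$ exactly at the corner.

(c) Let $T$ be a proper tiling. Then $\tp{I_T,I_T}\subseteq S(\pr{hor})\cap S(\pr{ver})$ and $I_T\subseteq S(\pr{cor})$. By Lemma~\ref{lem:test}, $\pr{in}$ has a uniform certificate with value $I_T$. Together with (a), this gives one for $\pr{all}_{n+1}$ with value $I_T\cup O_T=W$. Now assign $U_i$ and $D$ to $C$ and $E$ in the rule for $\pr{all}_i$, for $i=n,\dots,0$, and assign $U_0$ and $D$ in the rule for $\pr{seed}$. The rules for $\pr{go}$ and $\pr{main}$ have no variables, and their conditions hold.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard} (Doubly Exponential Hardness)]
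Let $L$ be in 2-NEXPTIME. Apply Lemma~\ref{lem:tile} to an input word, build the rule system and translate it. This takes polynomial time.

If the word is in $L$, then $\Gamma_0$ is a typing of $\Cl_{\pr{main}}$, by Lemmas~\ref{lem:split}(c) and~\ref{lem:trans}(b). If $\Cl_{\pr{main}}$ has any typing, then Lemmas~\ref{lem:trans}(a) and~\ref{lem:split}(b) give a proper tiling, so the word is in $L$. This is a reduction to both problems.

By the nondeterministic time hierarchy theorem \cite{SFM78}, some $L$ is in $\mathrm{NTIME}(2^{2^r})$ but not in $\mathrm{NTIME}(2^{2^{r/2}})$, where $r$ is the input length. If its reduction produces instances of size at most $r^c$ for large $r$, then $\varepsilon=1/(2c)$ has the stated property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size} (Large Typings)]
Take as tiles the seven triples $(r,a,b)\in\{0,1\}^3$ other than $(1,1,1)$, with $(1,1,0)$ as tile $1$. A pair $((r,a,b),(r',a',b'))$ is in $H$ if $r=r'$ and $b=a'$. It is in $V$ if $b'=a$. Let $P_n$ be the resulting program. It has $O(n)$ clauses, each of bounded size.

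Let $M=2^{2^n}$, compute modulo $M$, and write $[\varphi]$ for the truth value of $\varphi$. The map
\[
T(x,y)=([y=-1],\,[x=y],\,[x+1=y])
\]
is a proper tiling, so $\Cl_{\pr{main}}$ is typable.

In any proper tiling, $r=1$ throughout the row $y=-1$. Tile $1$ is the only tile with $r=a=1$, so $a(x,-1)=[x=-1]$. Moreover $a(x+1,y+1)=b(x,y+1)=a(x,y)$. Hence $a(x,y)=[x=y]$ everywhere.

(a) Take any derivation for $\Cl_{\pr{main}}$, and let $I$ be the set of Lemma~\ref{lem:split}(b) in its certificate. By Lemma~\ref{lem:trans}(a), $I$ is the denotation of a type in the derivation. Every placement in $I$ extends to a map $T$ with $I_T\subseteq I$, so it belongs to a proper tiling.

For each $x\in U_n$, choose a tile $d_x$ with $\tp{\tp{x,x},d_x}\in I$. Its middle bit is $1$, and therefore
\[
\tp{\tp{x',x},d_x}\notin I\qquad\text{for all }x'\in U_n\setminus\{x\}.
\]
Fix a grammar for $I$ and a parse of each $\tp{\tp{x,x},d_x}$. The first copy of $x$ is generated by some nonterminal $N_x$. Otherwise a production $N\to\alpha$ was used above it, and $x$ could be replaced by any $x'$. If $N_x=N_{x'}$ with $x\ne x'$, the same replacement is again possible. So the $M$ nonterminals $N_x$ are distinct.

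(b) For each of the $7^{M^2}$ maps $T$ from cells to tiles, Lemmas~\ref{lem:split}(a) and~\ref{lem:trans}(b) give a typing $\Gamma_T$ of $\Cl_{\pr{out}}$ with $\tp{O_T,0}\subseteq\den{\Gamma_T(X)}$. If $T(c)\ne T'(c)$, then $O_T\cup O_{T'}$ contains every placement on $c$. By Lemmas~\ref{lem:trans}(a) and~\ref{lem:split}(a), no member of $\mathcal G$ can serve for both $\Gamma_T$ and $\Gamma_{T'}$. Thus $|\mathcal G|\ge7^{M^2}\ge2^M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:syn} (Hardness of Syntactic Readings)]
We use Lemma~\ref{lem:tile} with $M=2^n$, and the overlapping squares of \cite{DV97,DEGV01}. A square of side $1$ is a tile. A square of side $2^{i+1}$ is the tuple of its four quarters, in the order lower left, lower right, upper left, upper right. A square is \emph{valid} if adjacent tiles in it respect $H$ and $V$.

Take a fact $\pr{sq}_1(v)$ for every valid square $v$ of side $2$, and the fact $\pr{org}_0(1)$. For $0\le a,b\le2$, let $w_{ab}=\tp{Y_{a,b},Y_{a+1,b},Y_{a,b+1},Y_{a+1,b+1}}$. Add the rules
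\begin{align*}
\pr{sq}_{i+1}\tp{w_{00},w_{20},w_{02},w_{22}}&\leftarrow\pr{sq}_i(w_{00}),\pr{sq}_i(w_{01}),\dots,\pr{sq}_i(w_{22})&&(1\le i\le n)\\
\pr{org}_{i+1}\tp{A,B,C,E}&\leftarrow\pr{org}_i(A),\ \pr{sq}_{i+1}\tp{A,B,C,E}&&(0\le i<n)\\
\pr{go}(0)&\leftarrow\pr{org}_n(A),\ \pr{sq}_{n+1}\tp{A,A,A,A}\\
\pr{main}(0)&\leftarrow\pr{go}(0),
\end{align*}
where the first body lists all nine windows $w_{ab}$.

Any two adjacent tiles lie in a common window. By induction, $\Succ(\pr{sq}_i)$ is the set of valid squares of side $2^i$. Likewise, $\Succ(\pr{org}_i)$ is the set of valid squares of side $2^i$ with tile $1$ at the lower left. The square $\tp{A,A,A,A}$ is valid exactly when $A$ tiles the torus. Thus $\pr{main}(0)$ succeeds exactly when some tiling of side $2^n$ uses tile $1$.

Every predicate has either a single rule or only ground facts. A ground proof of $\pr{main}(0)$ therefore gives a certificate in which all assigned sets are singletons. By Lemma~\ref{lem:trans}(b), $\Gamma_0$ is then a typing of $\Cl_{\pr{main}}$.

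Conversely, every variable of every rule occurs in its body. By Lemma~\ref{lem:trans}(a), any typing of $\Cl_{\pr{main}}$ gives a certificate with non-empty assigned sets. Its value is $\{0\}$ and all heads are linear, so $\pr{main}(0)$ succeeds by Lemma~\ref{lem:lin}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (Exact Complexity)]
Hardness is Theorem~\ref{thm:hard}. The upper bound has four steps.

\medskip\noindent\emph{Step 1: from derivations to constraints.}
Erase all types and replacement steps from a derivation, keeping the set of variables of each context. The rules are syntax-directed, so the resulting \emph{skeleton} is determined by its root. For typability, we guess the variables of the root context among those of the program, since other variables play no role.

We reject if a side condition on variables fails. We also reject if a clause occurs twice on a branch, because the skeleton is then infinite. Otherwise a clause node is determined by the set of call sites on its branch. There are at most $2^m$ clause nodes, and the skeleton has size $2^{O(m)}$.

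Introduce a set unknown for every erased type, and for every type parameter at every use of CPL. The rules impose conditions of the forms
\[
Z=Z',\qquad Z\subseteq Z',\qquad Z=Z_1\cup\dots\cup Z_r,\qquad Z=\tau.
\]
This is so for both RCLS and PREC. In the last form, $\tau$ is an argument or result type of some $\mathit{type}(f)$, with unknowns in place of its parameters. For type checking, $\tau$ may also be a type of the given context, with its free variables replaced by a symbol $\top$ for the set of all trees. A derivation in the semantic reading exists exactly when these conditions have a solution in sets denoted by types.

\medskip\noindent\emph{Step 2: removing $\mu$.}
In such an expression $\tau$, draw edges from each sum to its summands, from each $\mu$-expression to its body, and from each bound variable to its binder. Call all other subexpressions \emph{terminal}. Introduce an unknown $Z_e$ for each subexpression $e$. Equate it with the union of the terminal subexpressions reachable from $e$, writing $f(Z_{e_1},\dots,Z_{e_r})$ for $f(e_1,\dots,e_r)$.

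This is the standard grammar for $\tau$ with chain productions removed, so its least solution gives $Z_\tau$ the value of $\tau$. The new unknowns occur on right-hand sides only under function symbols. By induction on trees, the solution is therefore unique once the old unknowns are fixed. We may thus replace $Z=\tau$ by $Z=Z_\tau$ and these equations.

We now have a system of size $2^{O(m)}$. It consists of inclusions between expressions built from unknowns, $\emptyset$, $\top$, base types, unions, and the set $\Sigma$ of constants and function symbols of the input.

\medskip\noindent\emph{Step 3: a finite alphabet.}
A \emph{pattern} is a type without $+$ or $\mu$, built from $\Sigma$, the base types and one variable $\alpha$. We can interpret the constraints over sets of patterns. The symbols of $\Sigma$ act as usual, $\top$ is the set of all patterns, and a base type $b$ is the set consisting of the pattern $b$ and the constants of $\Sigma$ that belong to $b$.

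Turn a pattern $\pi$ into a tree $\gamma(\pi)$ as follows. Replace each $b$ by a fixed constant of $b$ outside $\Sigma$, and replace $\alpha$ by a fixed compound tree whose root is outside $\Sigma$. Both maps
\[
S\longmapsto\gamma^{-1}(S)\qquad\text{and}\qquad L\longmapsto\bigcup_{\pi\in L}\den\pi
\]
commute with unions and with the symbols of $\Sigma$. Both send the values of $\emptyset$, $\top$ and the base types in one interpretation to their values in the other. Both are monotone, so they take solutions to solutions.

If $L$ is a regular set of patterns, its grammar also generates its image under the second map. Solving the grammar by nested $\mu$-expressions gives a type for this image. An empty union is written $\mu\beta.f(\beta)$. It remains to decide solvability over patterns, and to show that a solvable system has a regular solution.

\medskip\noindent\emph{Step 4: a finite automaton.}
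This step is the argument of \cite{BGW93,AKVW93}. Let $\mathcal E$ be the set of subexpressions of the system, so that $|\mathcal E|\le2^{O(m)}$. Consider complete deterministic bottom-up automata on patterns whose states are subsets of $\mathcal E$. Call such an automaton, with transition function $\delta$, \emph{consistent} if the following hold for all expressions in $\mathcal E$.
\begin{itemize}
\item Every state contains $\top$ and omits $\emptyset$. It contains $e_1\cup e_2$ exactly when it contains $e_1$ or $e_2$.
\item For every constraint $e\subseteq e'$, a state that contains $e$ contains $e'$.
\item The state $\delta(g,q_1,\dots,q_s)$ contains $f(e_1,\dots,e_r)$ exactly when $g=f$ and $e_i\in q_i$ for all $i$. It contains $b$ exactly when $g$ is $b$ or a constant in $b$.
\end{itemize}

Given a consistent automaton, assign to each unknown $Z$ the set of patterns whose state contains $Z$. By induction on $e\in\mathcal E$, a pattern is in the value of $e$ exactly when its state contains $e$. So this is a regular solution.

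Conversely, given any solution, let the \emph{profile} of a pattern be the set of expressions whose values contain it. Take the profiles that occur as states, and choose a pattern $\pi_q$ with profile $q$ for each of them. Let $\delta(g,q_1,\dots,q_s)$ be the profile of $g(\pi_{q_1},\dots,\pi_{q_s})$. This automaton is consistent.

There are at most $2^{|\mathcal E|}$ states, and all arities are at most $m$. A consistent automaton can therefore be guessed and verified in time $2^{2^{O(m)}}$. Its states, with one start symbol added, give grammars of the stated size.

\medskip
For the last assertion of the theorem, note that a derivation in any reading is also a derivation in the semantic reading. Conversely, the constraints for typability do not contain $\top$. In the second map of Step 3 we may then read $\alpha$ as the constant $0$, and the map still takes solutions to solutions. The resulting derivation uses only closed types. It is therefore valid in every reading that agrees with the semantic one on closed types. Such a reading is complete on plain types, so Theorem~\ref{thm:hard} applies to it as well.
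\end{proof}

\end{document}
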